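# Constant Egalitarian Distortion for Matching in the Euclidean Plane, with and without Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-sided matching when $n$ agents and $n$ items occupy unknown points of the Euclidean plane, and a mechanism sees only how each agent ranks the items by distance. The objective is egalitarian: a matching costs the length of its longest edge. Constant distortion was known on the line, but the best bound available in the plane was the $O(n^{\log_2 3})$ guarantee for general metrics.

We prove that a deterministic mechanism has constant egalitarian distortion in the plane. The result is information-theoretic: we do not compute the constant, and we do not claim polynomial running time. The main tool is a rigidity theorem. If two planar curves agree on all comparisons of distances from a common point, up to additive errors, then they are bi-Lipschitz equivalent above the scale of those errors, with a universal constant after rescaling.

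We also determine the consistency threshold for deterministic mechanisms given a predicted matching, again for the egalitarian cost in the plane. For every $\varepsilon\in(0,1]$, consistency $3+\varepsilon$ is compatible with robustness $2^{O(1/\varepsilon^2)}$. Any consistency below $3$ forces robustness exponential in $n$.

## 1 Introduction

A district that assigns children to schools cares about the child with the longest trip. Families, however, usually submit ranked lists, and these say little about how long any trip is. A second choice may be across the street from the first or on the other side of town.

The *distortion* of a mechanism (Procaccia and Rosenschein, 2006) measures the price of this missing information. In the metric version (Anshelevich, Bhardwaj and Postl, 2015), rankings come from distances in a hidden space. The mechanism is compared with the optimum in every space that could have produced them.

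For matching in general metrics, the known guarantees grow polynomially. Caragiannis et al. (2016) obtained distortion $O(n)$ for the total cost, and Charikar et al. (2026) improved this to $O(n^{\log_4 3})$. Anari, Charikar and Ramakrishnan (2023) proved a lower bound of $\Omega(\log n)$. For the egalitarian cost, Hastings and Ramakrishnan (2025) proved an upper bound of $O(n^{\log_2 3})$ and raised the possibility of a constant.

The line is well understood. Filos-Ratsikas et al. (2025) showed that its optimal distortion is $3$ for every top-$k$ cost, including the egalitarian cost. Hastings and Richter (2026) added a predicted matching at no loss. Their mechanism is optimal when the prediction is optimal (*consistency* $1$), and has distortion $3$ whatever the prediction is (*robustness* $3$).

Both results sort the points and match them from left to right. Geographic distances are two-dimensional, and the plane has no such order. This leaves two questions. Is constant distortion possible in the plane? If so, does a prediction still come for free?

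### 1.1 Our Contributions

We answer both questions for deterministic mechanisms and the egalitarian cost.

Our main result is that **the egalitarian distortion of matching in the Euclidean plane is bounded by an absolute constant** (Theorem 3.1). We assume nothing about the density, spread or general position of the points. The mechanism is computable, but we know no efficient implementation, and our proof gives no explicit value for the constant.

The proof has two parts.

- The geometric part (Theorem 2.1) shows that along a connected planar set, distance comparisons determine ratios of distances up to a universal factor, above the noise level. The loss does not accumulate with the length of the set or the number of scales in it.
- The combinatorial part considers a family of candidate metrics. It shows that either one candidate's optimal matching is good for all of them, or one candidate can be discarded at no loss.

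With a predicted matching of distortion $\eta$, we achieve distortion $\min\{(3+\varepsilon)\eta,\,2^{O(1/\varepsilon^2)}\}$ (Theorem 4.1). The constant $3$ is sharp, because consistency below $3$ forces robustness at least $2^{n-3}$ (Theorem 4.3). So the guarantee of Hastings and Richter does not survive in two dimensions.

The choice of objective also matters more than on the line. The optimal deterministic top-$k$ distortion in the plane is $O(k)$ and $\Omega(\sqrt{\min\{k,n/k\}})$ (Appendix B). We prove no new bound for the total cost.

### 1.2 Related Work

**Ordinal matching.** Anshelevich and Zhu (2021) obtain distortion $3$ in any metric when the item locations are known, by letting each agent's favorite item stand in for her. We use the same proxy without knowing any location. Our Lemma 3.3 grows a cluster of agents through contested items, in the spirit of *RepMatch* (Anari et al., 2023).

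**Learning-augmented framework.** Consistency and robustness were formulated by Lykouris and Vassilvitskii (2021). Berger et al. (2024) determined their tradeoff for deterministic metric voting. The work closest to ours is that of Hastings and Richter (2026), whose prediction model we adopt.

**Ordinal embedding.** Kleindessner and von Luxburg (2014), Arias-Castro (2017) and Ellenberg and Jain (2019) recover point sets from distance comparisons when the points densely fill a Euclidean domain. We borrow two ideas from this literature: packing arguments give Hölder estimates, and nearly isosceles triples enforce linearity. Our point sets need only be connected, so they may be nearly straight at some scales and fractal at others.

## 2 Preliminaries

There is a set $A$ of $n$ agents and a set $B$ of $n$ items. An instance $\sigma$ gives a strict ranking $\succ_a$ of the items for each agent $a$.

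**Planar metrics.** A *planar metric* on a set has the form $d(p,q)=|x_p-x_q|$ for points $x_p\in\mathbb R^2$. Points may coincide, although our lower bounds use distinct points. A planar metric on $A\cup B$ is *consistent* with $\sigma$ if $b\succ_a c$ implies $d(a,b)\le d(a,c)$. We write $\rho(\sigma)$ for the set of consistent planar metrics. For $d,d'\in\rho(\sigma)$,

$$d(a,b)<d(a,c)\quad\Longrightarrow\quad d'(a,b)\le d'(a,c). \tag{1}$$

A set is *$g$-connected* under $d$ if any two of its points are joined by a path within the set whose steps have length at most $g$. By *packing* we mean the fact that a disc of radius $R$ contains at most $(2R/r+1)^2$ points with pairwise distances at least $r$.

**Distortion.** For a perfect matching $M$, let $\operatorname{cost}(M,d)=\max_a d(a,M(a))$, and let $\operatorname{OPT}(d)$ be the minimum cost. Then $\operatorname{distortion}(M,d)$ is the least $\alpha\ge1$ with $\operatorname{cost}(M,d)\le\alpha\operatorname{OPT}(d)$, or $\infty$ if there is none. The distortion of a mechanism is the supremum over all $\sigma$ and $d\in\rho(\sigma)$.

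**Matching with predictions.** A learning-augmented mechanism also receives a perfect matching $\widehat M$. Its *robustness* is its worst distortion over all $\sigma$, $\widehat M$ and $d\in\rho(\sigma)$. Its *consistency* is the same quantity restricted to metrics in which $\widehat M$ is optimal.

### 2.1 Preliminary Lemmas

Two metrics $d,d'$ on the same set are *$(\alpha,\beta)$-compatible* if no points $m,p,q$ satisfy both

$$d(m,p)>d(m,q)+\alpha\qquad\text{and}\qquad d'(m,p)<d'(m,q)-\beta .$$

The following theorem replaces the left-to-right order of the line. We prove it in Appendix A.

**Theorem 2.1 (Rigidity of planar curves).** *There is a constant $C_0\ge2$ with the following property. Let $x,y:[0,1]\to\mathbb R^2$ be continuous. Suppose that $d(p,q)=|x_p-x_q|$ and $d'(p,q)=|y_p-y_q|$ are $(\alpha,\beta)$-compatible for some $\alpha,\beta>0$. Whenever $d(p,q)\ge C_0\alpha$ and $d'(p,q)\ge C_0\beta$,*

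$$\frac1{C_0}\cdot\frac{\operatorname{diam}y}{\operatorname{diam}x}\ \le\ \frac{d'(p,q)}{d(p,q)}\ \le\ C_0\cdot\frac{\operatorname{diam}y}{\operatorname{diam}x}.$$

We use it through a discrete consequence. If one short step of a connected set becomes long in a second metric, then every well-separated pair becomes long.

**Lemma 2.2.** *There is a constant $C_1\ge8$ with the following property. Let $d,d'$ be $(2,2)$-compatible planar metrics on a finite set that is $g$-connected under $d$, where $g\ge2$. Suppose that*

$$\beta:=\max\{d'(p,q):d(p,q)\le g\}\ \ge\ 8 .$$

*Then $d(u,v)\ge C_1g$ implies $d'(u,v)>2\beta$.*

*Proof.* Take a walk through all the points with steps of $d$-length at most $g$, and interpolate it linearly in both planes. Every point of the resulting curves $x,y$ is within $g$ under $d$, and within $\beta$ under $d'$, of a common vertex. So the curves are $(5g,5\beta)$-compatible. Put $s=\operatorname{diam}y/\operatorname{diam}x$. Let $N$ be a large constant, let $C_1=6C_0^24^N$, and suppose that $d(u,v)\ge C_1g$.

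We first bound $s$ from below. Let $(v_0,v_1)$ attain $\beta$. By connectivity there are points $w_1,\dots,w_N$ with $4^ig\le d(v_0,w_i)\le(4^i+1)g$. Compatibility at $v_0$ gives $d'(v_0,w_i)\ge\beta-2$. For $i<j$ we have

$$d(w_i,w_j)\ge(3\cdot4^i-1)g>d(w_i,v_0)+2,$$

so $d'(w_i,w_j)\ge\beta-4\ge\beta/2$. If $N$ is large enough, packing gives two of these points, both with index at least $N/2$, at $d'$-distance at least $10C_0\beta$. Their $d$-distance lies in $[5C_0g,\,4^{N+1}g]$. Theorem 2.1 yields $s\ge\beta/(4^Ng)$.

Now suppose that $d'(u,v)\le2\beta$. Since $\operatorname{diam}y\ge10C_0\beta$, some curve point $q$ has $d'(u,q)=5C_0\beta>d'(u,v)+5\beta$. Compatibility gives $d(u,q)\ge(C_1-5)g$. Theorem 2.1 then yields

$$s\le \frac{5C_0^2\beta}{(C_1-5)g}<\frac{\beta}{4^Ng},$$

a contradiction. ∎

## 3 Matching without Predictions

### 3.1 The Minimax Mechanism

The egalitarian cost lets us assess each agent–item pair separately, so there is a canonical mechanism to analyze.

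> **Algorithm 1 (MinimaxMatch).** *Input:* an instance $\sigma$.
>
> 1. Give each pair $(a,b)$ the weight $\inf\{c\ge0: d(a,b)\le c\operatorname{OPT}(d)\text{ for all }d\in\rho(\sigma)\}$, which may be infinite.
> 2. Return a perfect matching whose largest weight is minimum.

A comparison of two weights is a first-order sentence over the reals, so the mechanism is computable. The difficulty is to show that the pairs of bounded weight contain a perfect matching.

**Theorem 3.1.** *There is an absolute constant $K_0$ such that Algorithm 1 has egalitarian distortion at most $K_0$ in the Euclidean plane.*

### 3.2 Analysis of MinimaxMatch

A *market* is a pair of nonempty sets $A'\subseteq A$ and $B'\subseteq B$ of equal size. Within a market, $\operatorname{top}(a)$ denotes the favorite item of $a$ in $B'$.

A *scenario* is a metric $d\in\rho(\sigma)$ together with a perfect matching $M_d$ of the market whose edges have $d$-length at most $1$. In particular, $d(a,\operatorname{top}(a))\le1$ in every scenario. A finite family of scenarios is *linked* if the union of its matchings is a connected graph on $A'\cup B'$.

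**Lemma 3.2.** *Any two scenarios $d,d'$ are $(2,2)$-compatible on $A'$.*

*Proof.* If $d(m,p)>d(m,q)+2$, then $d(m,\operatorname{top}(q))<d(m,\operatorname{top}(p))$. By (1), $d'(m,\operatorname{top}(q))\le d'(m,\operatorname{top}(p))$. Hence $d'(m,q)\le d'(m,p)+2$. ∎

**Finding a scenario without gaps.** Each edge of a linked family is short in some scenario. We show that a single scenario connects all the agents by short steps.

**Lemma 3.3.** *In a linked family, let $\emptyset\ne S\subsetneq A'$ have diameter at most $r$ in some scenario. Then for some agent $v\in A'\setminus S$, the set $S\cup\{v\}$ has diameter at most $2r+4$ in some scenario.*

*Proof.* Let $d$ be the given scenario. If an agent outside $S$ is within $r+2$ of $S$, add her. Otherwise, each agent of $S$ is within $r+1$ of every item of $M_d(S)$, and farther than $r+1$ from every other item of $B'$. So these agents rank $M_d(S)$ above the rest of $B'$.

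As the family is linked, some scenario $d'$ has $M_{d'}(S)\ne M_d(S)$. It matches some $a\in S$ outside $M_d(S)$, and some $v\notin S$ inside $M_d(S)$. All items of $M_d(S)$ are then within $d'$-distance $1$ of $a$. Each agent of $S$ is within $1$ of her top item, which lies in $M_d(S)$, and $v$ is within $1$ of $M_{d'}(v)$. So $S\cup\{v\}$ has $d'$-diameter at most $4$. ∎

**Lemma 3.4.** *There is a constant $g_0$ such that every linked family contains a scenario under which $A'$ is $g_0$-connected.*

*Proof.* Fix a scenario $d$, and let $g$ be least such that $A'$ is $g$-connected under $d$. We may assume $g>12$. The agents split into two nonempty parts at distance at least $g$. As the family is linked, some scenario $d'$ matches an agent $a$ to an item $b$ whose $M_d$-partner is in the other part. Thus $d(a,b)\ge g-1$ and $d'(a,b)\le1$.

If $d(a,v)<g-2$, then $d(a,\operatorname{top}(v))<d(a,b)$, and (1) gives $d'(a,v)\le2$. Apply Lemma 3.3 to the set of all such agents $v$, which is a proper subset of $A'$. We obtain a set $S_1$ whose $d$-diameter is at least $g-2$ and whose diameter in some scenario is at most $r_1=12$.

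Suppose that $S_i\supseteq S_1$ has diameter at most $r_i$ in a scenario $d_i$. Each $p\in S_i$ has some $q\in S_i$ with $d(p,q)\ge g/2-1>g/4+2$. By Lemma 3.2, every agent within $d$-distance $g/4$ of $p$ is within $d_i$-distance $r_i+2$ of $p$. So the agents within $d$-distance $g/4$ of $S_i$ form a set of $d_i$-diameter at most $3r_i+4$.

If this set is all of $A'$, then $A'$ is $(3r_i+4)$-connected under $d_i$, and we stop. Otherwise, Lemma 3.3 extends it to a set $S_{i+1}$ of diameter at most $r_{i+1}=6r_i+12$ in some scenario $d_{i+1}$. The added agent is at $d$-distance more than $g/4$ from $S_i$.

By packing, there is a constant $N$ such that, unless we stop earlier, $S_N$ contains two agents at $d$-distance at least $C_1g$. Their $d_N$-distance is at most $r_N$. By Lemma 2.2, all pairs of agents at $d$-distance at most $g$ are then at $d_N$-distance at most $r_N$. Hence $g_0=r_N$ suffices. ∎

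**Discarding a scenario.** Let $K(g)=(C_1+2)(g+2)$. The next lemma says that a connected scenario is dominated by any scenario that greatly lengthens one of its short pairs.

**Lemma 3.5.** *Let $d,d'$ be scenarios, let $A'$ be $g$-connected under $d$, and let $K\ge K(g)$. Suppose that some $(a,b)\in A'\times B'$ has $d(a,b)\le1$ and $d'(a,b)>K$. Then every $(u,c)\in A'\times B'$ with $d'(u,c)\le K$ has $d(u,c)\le K(g)$.*

*Proof.* Suppose that $d'(u,c)\le K$ and $d(u,c)>K(g)$. The $M_d$-partner of $c$ is at $d$-distance more than $K(g)-1$ from $u$. By connectivity, some agent $w$ satisfies

$$C_1(g+2)\le d(u,w)\le C_1(g+2)+g .$$

Then $d(u,\operatorname{top}(w))<d(u,c)$, so $d'(u,w)\le K+1$ by (1).

Since $A'$ has $d$-diameter more than $4$, some agent $v$ satisfies $2<d(a,v)\le g+2$. Then $d(a,b)<d(a,\operatorname{top}(v))$, so $d'(a,v)>K-1$. Lemma 2.2, with $g+2$ in place of $g$, gives $d'(u,w)>2(K-1)\ge K+1$. This is a contradiction. ∎

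*Proof of Theorem 3.1.* Put $K_0=K(g_0)$. We claim that for any market and any finite nonempty family of scenarios, some perfect matching has cost at most $K_0$ in all of them.

We use induction on the size of the family. Each connected component of the union of the matchings is a market, and we can treat these separately. So assume that the family is linked, and take the scenario $d$ from Lemma 3.4.

If $M_d$ has cost at most $K_0$ in every scenario, we are done. This includes the base case. Otherwise, an edge of $M_d$ is longer than $K_0$ in some other scenario $d'$. Delete $d$ from the family and apply the induction hypothesis. The resulting matching has cost at most $K_0$ under $d'$, and hence also under $d$, by Lemma 3.5. This proves the claim.

Now consider each pair $(a,b)$ of weight greater than $K_0$. Choose a metric $d\in\rho(\sigma)$ witnessing this, scaled so that $\operatorname{OPT}(d)\le1$ and $d(a,b)>K_0$. With their optimal matchings, these metrics form a finite family of scenarios on $(A,B)$. The claim gives a perfect matching that avoids all such pairs. ∎

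## 4 Matching with Predictions

The prediction restricts which pairs the mechanism may use. Fix $\varepsilon\in(0,1]$.

> **Algorithm 2 (MinimaxMatch with Predictions).** *Input:* an instance $\sigma$ and a perfect matching $\widehat M$.
>
> 1. Call $(a,b)$ *admissible* if $d(a,b)\le(3+\varepsilon)\operatorname{cost}(\widehat M,d)$ for all $d\in\rho(\sigma)$.
> 2. Among perfect matchings of admissible pairs, return one whose largest weight, as defined in Algorithm 1, is minimum.

The output exists because the pairs of $\widehat M$ are admissible.

### 4.1 Distortion of MinimaxMatch with Predictions

**Theorem 4.1.** *For the egalitarian cost and every planar metric $d\in\rho(\sigma)$, the output $M$ of Algorithm 2 satisfies*

$$\operatorname{distortion}(M,d)\le\min\bigl\{(3+\varepsilon)\operatorname{distortion}(\widehat M,d),\ 2^{O(1/\varepsilon^2)}\bigr\}.$$

*In particular, the mechanism is $(3+\varepsilon)$-consistent and $2^{O(1/\varepsilon^2)}$-robust.*

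The first bound holds by admissibility. For the second, apply the next proposition with $P=\widehat M$ and with $N$ the output of Algorithm 1. It provides an admissible perfect matching whose weights are at most $KK_0$.

**Proposition 4.2.** *There is $K=2^{O(1/\varepsilon^2)}$ with the following property. For any perfect matchings $P,N$ of a market, some perfect matching $M$ of the market satisfies*

$$\operatorname{cost}(M,d)\le\min\{(3+\varepsilon)\operatorname{cost}(P,d),\ K\operatorname{cost}(N,d)\}\qquad\text{for all }d\in\rho(\sigma).$$

*Proof.* Let $K_1=(C_1+2)(K_0+3)$ be the bound of Lemma 3.5 for $g=K_0+1$. Let $J$ be the least integer greater than $((2K_1+3)/\varepsilon)^2$, and let $K=20^{J+1}$.

We use induction on the size of the market, so we may assume that $P\cup N$ is connected. If $M=P$ fails, there is $d'\in\rho(\sigma)$ with $\operatorname{cost}(N,d')\le1$ and $\operatorname{cost}(P,d')>K$. Fix such a metric.

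**The matching.** A *block* is a nonempty set $S\subsetneq A'$ whose agents all rank $N(S)$ above the rest of $B'$. Two blocks that share an agent are nested, because their item sets are prefixes of her ranking. So the maximal blocks are disjoint.

For a maximal block $S$, modify $P$ into a matching of $S$ to $N(S)$. Agents with $P(a)\in N(S)$ keep their items, and the others receive the remaining items of $N(S)$. Nobody in $S$ is worse off. Define $M$ on $S$ by applying the induction hypothesis to this matching and the restriction of $N$.

For each agent $a$ in no block, set $M(a)=N(a)$. It remains to show that $d(a,N(a))\le3+\varepsilon$ whenever $d\in\rho(\sigma)$ has $\operatorname{cost}(P,d)\le1$. Fix such $a$ and $d$.

**Comparing the metrics.** The scenarios $(d,P)$ and $(d',N)$ form a linked family. We claim that $A'$ is $(K_0+1)$-connected under $d$. By Lemma 3.4, we need only consider the case in which $A'$ is $g_0$-connected under $d'$.

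In that case, an edge of $N$ with $d$-length above $K_0$ would force $\operatorname{cost}(P,d')\le K_0$, by Lemma 3.5 with the roles exchanged. So there is no such edge, and the claim follows by walking around $P\cup N$. Lemma 3.5 now gives, for all pairs in the market,

$$d'(u,c)\le K\quad\Longrightarrow\quad d(u,c)\le K_1. \tag{2}$$

**A packing argument.** The $d'$-diameter of $A'$ exceeds $K-1$. For each $1\le i\le J$, some agent $v_i$ satisfies $20^i<d'(a,v_i)\le4\cdot20^i$. Otherwise, the agents within $d'$-distance $20^i$ of $a$ would form a block.

Suppose that $d(a,N(a))>3+\varepsilon$. Under $d'$, agent $a$ is strictly closer to $N(a)$ than to $\operatorname{top}(v_i)$. By (1), $d(a,\operatorname{top}(v_i))>3+\varepsilon$, and therefore $d(v_i,\operatorname{top}(a))>1+\varepsilon$. For $j>i$,

$$d'(v_i,\operatorname{top}(a))\le4\cdot20^i+1<16\cdot20^i-1<d'(v_i,\operatorname{top}(v_j)).$$

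Thus $d(v_i,\operatorname{top}(v_j))>1+\varepsilon$, and so $d(v_i,v_j)>\varepsilon$.

On the other hand, (2) applied to $(a,\operatorname{top}(v_i))$ places every $v_i$ within $d$-distance $K_1+1$ of $a$. By the choice of $J$, this contradicts packing. ∎

### 4.2 Consistency Below Three

We use the serial dictatorship instance of Caragiannis et al. (2016). The second dimension lets us realize its rankings in ways that make its bad matching optimal.

**Theorem 4.3.** *For $n\ge3$, every deterministic mechanism with egalitarian consistency below $3$ in the plane has robustness at least $2^{n-3}$.*

*Proof.* Define $\sigma$ by the following positions on a line.

- Item $b_0$ is at $0$, and item $b_i$ is at $2^i$ for $1\le i\le n-2$.
- Agent $a_i$ is at $2^{i-1}+0.1$ for $1\le i\le n-1$.
- A final agent $a_*$ is at $4^n$, and a final item $b_*$ is at $4^n+1$.

Matching each $a_i$ to $b_{i-1}$, and $a_*$ to $b_*$, costs $1.1$. For $j\le n-2$, the $j$ favorite items of $a_j$ are $b_1,\dots,b_j$. Let $\widehat M$ match $a_i$ to $b_i$ for $i\le n-2$, match $a_{n-1}$ to $b_0$, and match $a_*$ to $b_*$.

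Let $c<3$ be the consistency, and choose $\delta\in(0,1)$ with $c(1+\delta)<3$. For each $j\le n-2$, define a planar metric $d_j$ as follows. Here $t$ denotes a point's position on the line, and $\tau>0$ is small.

- Put $a_j$ at $(-2,\tau t)$, and each other $a_i$ at $(0,\tau t)$.
- Put $b_1,\dots,b_j$ at $(-1,\tau t)$, and each other $b_i$ at $(1,\tau t)$.
- Put $a_*$ at $(0,10)$ and $b_*$ at $(0,11+\delta)$.

For agents on the vertical axis, all the items $b_i$ have the same horizontal offset, so their order is unchanged. Agent $a_j$ still ranks $b_1,\dots,b_j$ first, and her order within each column is unchanged. Item $b_*$ is still first for $a_*$ and last for everyone else. Hence $d_j\in\rho(\sigma)$.

For small $\tau$, the matching $\widehat M$ costs $1+\delta$ under $d_j$. This is optimal, since $a_*$ has no closer item. As $d_j(a_j,b_0)\ge3$, the mechanism cannot give $b_0$ to $a_j$.

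This holds for every $j\le n-2$, so $b_0$ goes to $a_{n-1}$ or $a_*$. On the line, the distortion is then at least $2^{n-2}/1.1$. ∎

## 5 Discussion

For the egalitarian cost, constant distortion extends from the line to the plane, while perfect consistency with bounded robustness does not. Several questions remain.

The first is whether the total cost also admits constant distortion in the plane. Our discarding argument treats the edges one at a time and does not control their sum.

The second concerns higher dimensions. Sections 3 and 4.1 use the plane only through packing and Theorem 2.1, so a rigidity theorem in $\mathbb R^k$ would extend both upper bounds to that dimension, with different constants. A new argument is needed, because Lemma A.3 fails in $\mathbb R^3$. The line $t\mapsto(t,0,0)$ and the helix $t\mapsto(t,\cos t,\sin t)$ agree on all distance comparisons, yet the ratio of their distances moves from $\sqrt2$ at small scales to $1$ at large scales.

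Finally, it would be valuable to have a polynomial-time mechanism with an explicit constant, and to know the best robustness at consistency exactly $3$.

## Appendix A. Missing Proofs from Section 2

We prove Theorem 2.1 by climbing from a small scale to the diameter of the curve. A constant loss at each step would accumulate, so we need errors that are polynomially small and hence summable.

We use one outside result, the **universal chord theorem** (Hopf, 1937): *if a compact connected subset of $\mathbb R^2$ contains two points with difference $v$, then for every positive integer $j$ it contains two points with difference $v/j$.*

**Notation.** We view $\gamma=(x,y)$ as one curve in $\mathbb R^4$, with distance $D=\sqrt{d^2+d'^2}$. Lengths and diameters refer to $D$. An *arc* is the restriction of $\gamma$ to a closed interval. A *chord* is a pair of points of the curve, and its *stretch* is $d'/d$. Define

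$$f(m;p,q)=d(m,p)^2-d(m,q)^2,\qquad f'(m;p,q)=d'(m,p)^2-d'(m,q)^2,\qquad F=f+f'.$$

For large $L$, call $\gamma$ an *$L$-curve* if it starts at the origin, stays within distance $L$ of it, and has no triple with $f>\eta$ and $f'<-\eta$, where $\eta=L^{-10}$. Exchanging $p$ and $q$ excludes the opposite signs too. Consequently,

$$\text{each of }f,f'\text{ lies within }\eta\text{ of the interval with endpoints }0\text{ and }F. \tag{3}$$

We write $\Gamma(r)$ for the initial arc that ends when $|\gamma|$ first reaches $r$.

### A.1 Moving Chords Along the Curve

**Lemma A.1.** *Suppose that an $L$-curve has a chord of length $r\ge1$ with $d=r_1$ and $d'=r_2$.*

1. *Every arc of diameter at least $2r$ contains a chord of length $r$ with $|d-r_1|\le L^{-2}$ and $|d'-r_2|\le L^{-2}$.*
2. *If $r_1\ge1/L$ and $\lambda\ge1$, then every chord with $d\le\lambda r_1$ has $d'=O(\lambda^2(r_2+L^{-2}))$. The same holds with the two metrics exchanged.*

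*Proof.* Mark an endpoint of the given chord. While the open balls of radius $r$ around the marked points fail to cover the curve, mark an uncovered point at distance exactly $r$ from a marked point. Such a point exists by connectedness. The process ends with $O(L^4)$ marked points.

By (3), two chords of equal length with a common endpoint have the same $d^2$ and $d'^2$ up to $\eta$. By induction along the marking, every chord of length $r$ from a marked point has $d^2=r_1^2+O(L^{-6})$ and $d'^2=r_2^2+O(L^{-6})$.

An arc of diameter at least $2r$ meets some ball and is not contained in it. So it has a point $p$ at distance $r$ from a marked point. It also has a point at distance $r$ from $p$. One more use of (3) proves part 1.

By (3), the points of each ball are within $r_1+L^{-2}$ of its center under $d$, and within $r_2+L^{-2}$ under $d'$. Likewise, the marked points are at least $r_1/2$ apart under $d$.

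Given a chord $(a,b)$ with $d\le\lambda r_1$, follow the curve from $a$ toward $b$. Stop at $b$, or earlier if $d(a,\cdot)$ reaches $2\lambda r_1$, and call the stopping point $c$. By packing, this arc meets $O(\lambda^2)$ balls. Since it is connected, $d'(a,c)=O(\lambda^2(r_2+L^{-2}))$. If $c\ne b$, then $f(a;c,b)>\eta$, so $d'(a,b)^2\le d'(a,c)^2+\eta$. This proves part 2. ∎

Suppose that some unit chord has stretch in $[1/\kappa,\kappa]$, and that $L$ is large in terms of $\kappa$. Then, with constants depending only on $\kappa$,

$$\text{every chord of length }D\ge1\text{ has }d=\Omega(\sqrt D)\text{ and }d'=\Omega(\sqrt D). \tag{4}$$

Indeed, part 2 applied to the given chord shows that $D=O(1+d^2)$ and $D=O(1+d'^2)$ for all chords. Any other unit chord has, say, $d\ge1/\sqrt2$. Applying part 2 to it, and testing the conclusion on the given chord, shows that it has $d'=\Omega(1)$. By (3), longer chords also have $d,d'=\Omega(1)$.

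### A.2 A Linear Relation from Isosceles Triples

When three points move along short arcs, $F$ is nearly a sum of three separate contributions. This leads to an approximate Jensen equation, which we solve by an elementary stability argument in the tradition of Hyers (1941).

**Lemma A.2.** *In an $L$-curve, let $U,V,Z$ be arcs of diameter at most $h$, where $h\ge1$. Let $u\in U$, $m\in V$ and $z\in Z$ satisfy $D(m,u)=D(m,z)$. Suppose that for some $E>0$:*

- *$|F(m;p,z)|\le E$ for all $p\in U$;*
- *$F(\,\cdot\,;u,z)$ attains $E$ or $-E$ on $V$;*
- *$F(m;u,\cdot\,)$ attains both $2E$ and $-2E$ on $Z$.*

*Then there is $\theta\in[0,1]$ such that, for all $p\in U$,*

$$(1-\theta)\langle x_m-x_u,\,x_p-x_u\rangle=\theta\,\langle y_m-y_u,\,y_p-y_u\rangle+O(h^2). \tag{5}$$

*Proof.* By (3), $f$ and $f'$ are $O(\eta)$ at $(m;u,z)$. For $p\in U$, $m'\in V$ and $z'\in Z$, expanding the squares gives

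$$f(m';p,z')=f(m;p,z)+f(m';u,z)+f(m;u,z')+O(h^2).$$

The same holds for $f'$ and $F$. Put $t(p)=F(m;p,z)$ and $\phi(p)=f(m;p,z)$.

For each $c\in[-2E,2E]$, fix $z_c\in Z$ with $F(m;u,z_c)=-c$. If $t(p)+F(m';u,z)=c$, then $F(m';p,z_c)=O(h^2)$. By (3), also $f(m';p,z_c)=O(h^2)$. So, up to $O(h^2)$, the sum $\phi(p)+f(m';u,z)$ depends only on $c$.

Let $p_0,p,p_1\in U$ satisfy $t(p)-t(p_0)=t(p_1)-t(p)=\Delta$. Then $|\Delta|\le E$, so we can choose $m_0,m_1\in V$ at which $F(\,\cdot\,;u,z)$ lies in $[-E,E]$ and $F(m_1;u,z)-F(m_0;u,z)=\Delta$. Compare $(p,m_0)$ with $(p_0,m_1)$, and compare $(p_1,m_0)$ with $(p,m_1)$. Subtracting the two relations gives

$$2\phi(p)=\phi(p_0)+\phi(p_1)+O(h^2).$$

Choose two points at which $t$ is smallest and largest, taking a single point if $t$ is constant. Subtract from $\phi$ an affine function of $t$ so that the remainder $e$ vanishes there. Every value of $t$ is the midpoint of an extreme value and another value of $t$. Hence $\max|e|\le\frac12\max|e|+O(h^2)$, and so $e=O(h^2)$.

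Since $t(u)=0$ and $|\phi(u)|\le\eta$, we get $\phi=\theta t+O(h^2)$ for some real $\theta$. By (3), we may replace $\theta$ by the nearest number in $[0,1]$. Thus

$$(1-\theta)f(m;p,z)=\theta f'(m;p,z)+O(h^2).$$

Finally, $f(m;p,z)=-2\langle x_m-x_u,x_p-x_u\rangle+O(h^2)$, and similarly for $f'$. ∎

### A.3 Passing to a Larger Scale

**Lemma A.3.** *For every $\kappa\ge1$ there is an integer $Q$ with the following property. Let $\Lambda\ge Q$ and $L=\Lambda^Q$. Consider an $L$-curve that ends at distance $L$ from the origin and has a unit chord with stretch in $[1/\kappa,\kappa]$. Then there are $s>0$ and $T\in[2,L/2]$ such that:*

*(a) every arc of diameter at least $2$ contains a unit chord with stretch at least $e^{-1/\Lambda}s$, and a unit chord with stretch at most $e^{1/\Lambda}s$;*

*(b) every chord of length $T$ has stretch in $[e^{-1/\Lambda}s,\ e^{1/\Lambda}s]$.*

*Proof.* Suppose not, and take a counterexample for each $Q$. All assertions below concern sufficiently large $Q$, and implicit constants depend only on $\kappa$. A *power* is a quantity $\Lambda^a$, where $a$ is a positive integer independent of $Q$. Eventually, $L$ exceeds any given power.

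By Lemma A.1(1) and (4), we reach a contradiction once we find $s$, a length $T\ge2$ bounded by a power, and the following:

- **(a′)** a unit chord with stretch at least $(1-O(\Lambda^{-2}))s$, and one with stretch at most $(1+O(\Lambda^{-2}))s$;
- **(b′)** an arc of diameter at least $2T$ whose chords of length $T$ all have stretch $(1+O(\Lambda^{-2}))s$.

An arc is *$w$-narrow in $x$* if its $x$-image lies in a strip of width $w$, and similarly for $y$. For powers $w$ and $\ell$, consider the statement that some arc of diameter at least $\ell$ is $w$-narrow in $x$, and the same statement for $y$. There are countably many such statements. Pass to a subsequence on which each is eventually true or eventually false.

Call $x$ *thin* if, for some power $w$, its statement is true for every power $\ell$. Define thinness of $y$ in the same way.

#### Case 1: neither $x$ nor $y$ is thin

For every power $w$ there is then a power $\Phi(w)\ge w$ such that no arc of diameter at least $\Phi(w)$ is $w$-narrow in $x$ or in $y$. We show that $x$ and $y$ are nearly related by a similarity on an initial arc.

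Let $P(R)$ be the subarc of $\Gamma(10R)$ from its last point with $|\gamma|=R$ to the next point with $|\gamma|=2R$. Let $u$ be the start of the curve, so that $x_u=y_u=0$.

**Claim A.4.** *Let $H$ be a power, let $h=\Phi(\Lambda H)$, and let $R\ge h^2$ be a power. For every $m\in P(R)$, relation (5) holds on $U=\Gamma(H)$ for some $\theta\in[0,1]$.*

*Proof.* Put $E=5HR$, so that $|F(m;p,u)|\le E$ on $U$. Between $m$ and the end of $\Gamma(10R)$, the function $F(m;u,\cdot)$ falls from at least $R^2$ to below $-R^2$. Choose a subarc $Z$ on which its range is exactly $[-2E,2E]$, and choose a zero $z\in Z$. Note that $D(u,z)\ge R$.

One of $d(m,u)$ and $d'(m,u)$ is at least $R/2$, say the first. By (3), $x(Z)$ lies in an annulus of radius $\Omega(R)$ and width $O(H)$. A subset of this annulus with diameter at most $h\le\sqrt R$ lies in a strip of width $O(H)$. So $Z$ has no subarc of diameter $h$, and its diameter is less than $h$.

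Let $V$ be an arc of diameter $h$ containing $m$. One of $d(u,z)$ and $d'(u,z)$ is at least $R/2$, again say the first. We have

$$f(m';u,z)=2\langle x_{m'}-x_m,\,x_z-x_u\rangle+O(\eta).$$

Since $V$ is not $\Lambda H$-narrow, this has absolute value $\Omega(\Lambda HR)$ somewhere on $V$. By (3) and continuity, $F(\,\cdot\,;u,z)$ attains $E$ or $-E$ on $V$. Lemma A.2 applies. ∎

**Claim A.5.** *Let $H\ge\Phi(\Lambda)$ be a power. After possibly exchanging $x$ and $y$, there is a $2\times2$ matrix $S$ with $|y_p-Sx_p|\le1/H$ on $\Gamma(H)$.*

*Proof.* Put $h=\Phi(\Lambda H)$, $W=\Lambda H^2h^2$ and $R=\Lambda\Phi(W)^2$. Take a subarc $P$ of $P(R)$ with diameter $\Phi(W)$. By (4), both $|x_m|$ and $|y_m|$ are much larger than $\Phi(W)$ on $P$, so each varies by at most a factor of $2$. After possibly exchanging $x$ and $y$, we have $|y_m|\le4|x_m|$ throughout $P$.

Fix $m\in P$. Since $\Gamma(H)$ is not $\Lambda$-narrow, it has a point $p$ with $|\langle x_m,x_p\rangle|\ge|x_m|$. Claim A.4 gives

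$$(1-\theta)|x_m|\le\theta H|y_m|+O(h^2),$$

so $\theta=\Omega(1/H)$. Dividing (5) by $\theta$ shows that, on $\Gamma(H)$, the quantity $\langle y_m,y_p\rangle$ equals a linear function of $x_p$ up to $O(Hh^2)$.

As $P$ is not $W$-narrow, there are $m_1,m_2\in P$ with $y_{m_2}$ at distance at least $W/2$ from the line spanned by $y_{m_1}$. Solving their two equations expresses $y_p$ as a linear function of $x_p$, with error $O(Hh^2/W)\le1/H$. ∎

It remains to show that $S$ is nearly a similarity. Put

$$H_0=\Phi(\Lambda),\qquad h_0=\Phi(\Lambda H_0),\qquad w=\Lambda^3h_0^2,\qquad R=\Lambda\Phi(w)^2,$$

and apply Claim A.5 with $H=\Lambda R$. Let $s_1\ge s_2$ be the singular values of $S$. Unit chords have stretch $\Omega(1)$, so $s_1=\Omega(1)$.

For $m\in P(R)$, apply Claim A.4 to $\Gamma(H_0)$ and substitute $y=Sx+O(1/H)$. Writing $G=(1-\theta)I-\theta S^{\mathsf T}S$, we get $\langle Gx_m,x_p\rangle=O(h_0^2)$ on $\Gamma(H_0)$. This arc is not $\Lambda$-narrow, so

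$$|Gx_m|=O(h_0^2).$$

By (4), $|x_m|$ is much larger than $w$. The smaller eigenvalue of $G$, which is $1-\theta-\theta s_1^2$, is therefore at most $1/2$. This gives $\theta s_1^2=\Omega(1)$.

Suppose that $s_2\le(1-\Lambda^{-2})s_1$. The eigenvalues of $G$ then differ by $\Omega(\Lambda^{-2})$, so one of them has absolute value $\Omega(\Lambda^{-2})$. Hence $x_m$ is within $O(\Lambda^2h_0^2)\le w/2$ of one of the two perpendicular eigenlines of $S^{\mathsf T}S$. The set $x(P(R))$ is connected and far from the origin, so it stays near a single eigenline. Then $P(R)$ is $w$-narrow, although its diameter is at least $\Phi(w)$.

Therefore $s_2>(1-\Lambda^{-2})s_1$. All chords of length $1$ or $2$ in $\Gamma(H)$ have stretch $(1+O(\Lambda^{-2}))s_1$. This gives (a′) and (b′) with $T=2$.

#### Case 2: $x$ or $y$ is thin

By symmetry, assume that $x$ is thin. A *run* of width $w$ and length $\ell$ is an arc, traversed in either direction, with the following property. After translating its first point $u$ to the origin, there are orthonormal coordinates $x=(\xi,\xi^\perp)$ in which $0\le\xi\le\ell$ and $|\xi^\perp|\le w$, with $\xi=\ell$ at the last point.

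By thinness and (4), there is a power $w$ such that runs of width $w$ and length $\ell$ exist for every power $\ell$. On any run of width $w\ge1$, we can split a change in $\xi$ into increments of at most $w$ and apply (4) to each. This gives

$$D(p,q)=O\bigl(w\,(w+|\xi_p-\xi_q|)\bigr). \tag{6}$$

**Claim A.6.** *Let $w\le H$ be any powers, and consider a run of width $w$ and length $\ell\ge H^{10}$. Let $U$ be its initial arc, ending when $\xi$ first reaches $H$. For every point $m$ of the run with $\ell/8\le\xi_m\le\ell/4$, there is a number $k_m$ with*

$$\langle y_m,y_p\rangle=k_m\xi_p+O(H^{10})\qquad\text{for all }p\in U.$$

*Proof.* By (6), $U$ has diameter $O(wH)$ and $D(m,u)=O(w\ell)$. So $|F(m;p,u)|\le E$ on $U$ for some $E=\Theta(w^2H\ell)$.

Along the part of the run after its last point with $\xi=\xi_m$, the function

$$f(m;u,\cdot)=\xi\,(2\xi_m-\xi)+O(w^2)$$

falls from $\Omega(\ell^2)$ to $-\Omega(\ell^2)$. By (3), so does $F(m;u,\cdot)$. Choose a subarc $Z$ of this part on which the range of $F(m;u,\cdot)$ is $[-2E,2E]$, and choose a zero $z\in Z$. On $Z$ we have $\xi\ge\ell/8$, and hence $\xi=2\xi_m+O(E/\ell)$.

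Next, $f(m';u,z)=2\xi_z(\xi_{m'}-\xi_m)+O(w^2)$. Let $V$ follow the run from $m$ until $|\xi-\xi_m|$ reaches $8E/\ell$. By (3), $F(\,\cdot\,;u,z)$ attains $E$ or $-E$ on $V$.

By (6), all three arcs have diameter $O(w^3H)=O(H^4)$. Lemma A.2 yields

$$(1-\theta)\,\xi_m\xi_p=\theta\langle y_m,y_p\rangle+O(H^8).$$

At the end of $U$, this gives $(1-\theta)\ell H=O(\theta w^2\ell H+H^8)$. So $\theta=\Omega(w^{-2})$, and dividing by $\theta$ proves the claim. ∎

**Claim A.7.** *There is a power $W$ and a run $U$ of width $W$ and length $H=W^{20}$ with the following property. For some orthonormal coordinates $y=(\zeta,\zeta^\perp)$ and some $s\ge0$, we have $|\zeta^\perp|\le W$ and $\zeta=s\xi+O(1/H)$ on $U$.*

*Proof.* Let $w$ be the width given by thinness, and put $H_1=w^{20}$ and $W_1=H_1^{12}$. Take a run of width $w$ and length $\ell=W_1^{500}$. Let $P$ be its subarc from the last point with $\xi=\ell/8$ to the next point with $\xi=\ell/4$. Choose $m_1\in P$ maximizing $|y_m|$. By (4), $|y_{m_1}|=\Omega(\sqrt\ell)$.

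Suppose first that some $m_2\in P$ has $y_{m_2}$ at distance at least $H_1^{11}$ from the line spanned by $y_{m_1}$. Apply Claim A.6 with $H=H_1$ to both points, and solve the two equations. We get $y_p=\xi_pv+O(1/H_1)$ on the initial arc, for some vector $v$. The claim follows with $W=w$ and the $\zeta$-axis along $v$.

Otherwise, take that line as the $\zeta$-axis. After translation, $P$ is a run of width $W_1$ and length $\ell/8$ on which $|\zeta^\perp|\le W_1$. Apply Claim A.6 to this run with $H=W_1^{20}$ and any eligible $m$. It gives $\zeta_m\zeta_p=k_m\xi_p+O(H^{10})$. By (4), $|\zeta_m|=\Omega(\sqrt\ell)\ge H^{11}$. Divide by $\zeta_m$, and reverse the $\zeta$-axis if necessary. The claim follows with $W=W_1$. ∎

Take the run from Claim A.7. Its endpoints differ by $(H,O(W))$ in $x$ and by $(H',O(W))$ in $y$, where $H'=\Omega(W^{10})$ by (4).

Fix $\tau\in(0,1]$. Apply the universal chord theorem to $x(U)$ with $j=\lceil H/\tau\rceil$, and to $y(U)$ with $j=\lceil H'/\tau\rceil$. Since $\zeta=s\xi+O(1/H)$, we obtain two chords satisfying, respectively,

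$$d=\tau+O(W^{-9}),\qquad d'\ge s\tau-O\bigl((1+s)W^{-9}\bigr), \tag{7}$$

$$d'=\tau+O(W^{-9}),\qquad s\,d\ge\tau-O(W^{-9}). \tag{8}$$

With $\tau=1$, these bounds and (4) show that $s=\Theta(1)$.

Now take the chord $(p,q)$ from (7) with $\tau=1/\sqrt{1+s^2}$, and let $(p,q')$ be a unit chord. The triple $(p;q',q)$ cannot have both $f>\eta$ and $f'<-\eta$. So

$$d(p,q')\le\tau+O(W^{-9})\qquad\text{or}\qquad d'(p,q')\ge s\tau-O(W^{-9}).$$

Since $\tau^2+(s\tau)^2=1$, either alternative gives stretch at least $s-O(W^{-9})$. In the same way, (8) with $\tau=s/\sqrt{1+s^2}$ gives a unit chord with stretch at most $s+O(W^{-9})$. This proves (a′).

Finally, a chord $(p,q)$ of $U$ with length $T=W^3$ has $d=|\xi_p-\xi_q|+O(W)$ and $d'=s|\xi_p-\xi_q|+O(W)$. Its stretch is $(1+O(W^{-2}))s$, which proves (b′). Both cases contradict the choice of the counterexamples, so Lemma A.3 follows. ∎

### A.4 Proof of Theorem 2.1

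Rescale $x$ and $y$ separately so that the given pair has $d(p,q)=d'(p,q)=1/\sqrt2$. The metrics are now $(1/C_0,1/C_0)$-compatible. We must show that the diameters of $x$ and $y$ are within a factor $C_0$ of each other.

Retrace the curve so that it starts at $p$ and still visits every point. Translate $p$ to the origin, and let $R=\max|\gamma|\ge1$. For large $C_0$, compatibility at $p$ shows that the chord joining the ends of $\Gamma(1)$ has stretch in $[1/2,2]$.

By (4), there is an absolute constant $\kappa_0\ge2$ with the following property. If one unit chord of an $L$-curve has stretch in $[1/2,2]$, then all its unit chords have stretch in $[1/\kappa_0,\kappa_0]$. Take $Q$ from Lemma A.3 for $\kappa=2\kappa_0$. Let $\Lambda_*\ge Q$ be a large constant, and set $C_0=4\kappa\Lambda_*^{11Q}$.

**The iteration.** Start with $t_0=1$. At stage $j$, define

$$L_j=\min\{C_0t_j/4,\ R/t_j\}^{1/11},\qquad\Lambda_j=L_j^{1/Q}.$$

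Stop if $\Lambda_j<\Lambda_*$. Otherwise, consider $\Gamma(t_jL_j)$ scaled down by $t_j$. By compatibility, it has no triple with both $f$ and $-f'$ greater than $4L_j/(C_0t_j)\le L_j^{-10}$. So it is an $L_j$-curve. Apply Lemma A.3 to obtain $s_j$ and $T_j$, and put $t_{j+1}=T_jt_j$. We verify the lemma's stretch hypothesis below, by induction on $j$.

**The accumulated error.** The scales at least double at each stage. Hence $1/\Lambda_j$ is the maximum of a geometrically decreasing sequence and a geometrically increasing one, both bounded by $1/\Lambda_*$. Summing over the stages performed gives

$$\sum_j1/\Lambda_j=O(Q/\Lambda_*),$$

which is at most $1/10$ for large $\Lambda_*$.

The stretch hypothesis holds at stage $0$, and part (a) gives $|\ln s_0|\le\ln\kappa_0+1/\Lambda_0$. The arc $\Gamma(2t_{j+1})$ belongs to the curves of both stage $j$ and stage $j+1$. Applying (b) at stage $j$ and (a) at stage $j+1$ to this arc gives

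$$|\ln(s_{j+1}/s_j)|\le1/\Lambda_j+1/\Lambda_{j+1}.$$

Consequently, after stage $j$, every chord of length $t_{j+1}$ in $\Gamma(2t_{j+1})$ satisfies

$$|\ln(\text{stretch})|\le\ln\kappa_0+2\sum_{i\le j}1/\Lambda_i\le\ln\kappa .$$

This is the hypothesis needed at stage $j+1$.

**The final scale.** Since $t_j\le R$, the iteration stops at some stage $j$. As $C_0t_j/4\ge\Lambda_*^{11Q}$, it stops with $R<\Lambda_*^{11Q}t_j$. At that point the curve has a chord of length $t_j$ with stretch in $[1/\kappa,\kappa]$. So both $\operatorname{diam}x$ and $\operatorname{diam}y$ lie between $t_j/(2\kappa)$ and $2R$. They differ by a factor of at most $4\kappa\Lambda_*^{11Q}=C_0$. ∎

## Appendix B. Other Objectives

The top-$k$ cost of a matching is the sum of its $k$ longest edges. On the line, every such objective has optimal distortion $3$. This fails in the plane.

**Proposition B.1.** *In the Euclidean plane, Algorithm 1 has top-$k$ distortion at most $K_0k$. Every deterministic mechanism has top-$k$ distortion $\Omega(\sqrt{\min\{k,n/k\}})$.*

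*Proof.* The top-$k$ cost lies between the egalitarian cost and $k$ times that cost. So the upper bound follows from Theorem 3.1.

For the lower bound, let $q=\lfloor\sqrt{\min\{k,n/k\}}\rfloor$ and $N=q^2$. We may assume that $q$ is large. Take consecutive vertices $z_0,\dots,z_N$ of a regular $(N+q)$-gon with unit sides. A *gadget* has agents at $z_0,\dots,z_{N-1}$ and one item within $1/N$ of each of $z_1,\dots,z_N$. Choose the items so that all points are distinct and the items have distinct horizontal coordinates.

A gadget has two useful matchings. Sending every agent to the next vertex uses edges of length at most $2$. Sending $z_0$ to $z_N$, and every other agent to her own vertex, has total cost at most $q+1$.

Any matching of the gadget whose edges are all shorter than $q/4$ has total cost $\Omega(N)$. To see this, start at $z_0$ and repeatedly move to the vertex of the item assigned to the current agent. The walk uses distinct edges and ends at $z_N$. Each move changes the index by less than $q$, so the walk visits a vertex at distance $\Omega(N)$ from $z_0$.

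Use $k$ gadgets, each scaled by either $1$ or $1/n$. Complete the instance with $n-kN$ isolated agent–item pairs of length $1/n$. Center these pieces at the points $(4^iR,0)$. For large $R$, a single instance $\sigma$ is consistent with every choice of scales. Indeed, rankings within a piece do not depend on its scale, and items in another piece are ranked by their horizontal coordinates.

A matching with an edge between two pieces has distortion greater than $q$ when $R$ is large. Otherwise there are two cases.

- **Every gadget has an edge of unscaled length at least $q/4$.** Give all gadgets scale $1$. The top-$k$ cost is at least $kq/4$, while the optimum is at most $2k$.
- **Some gadget has no such edge.** Give it scale $1$, and give the others scale $1/n$. Since $N\le k$, the top-$k$ cost is $\Omega(N)$, while the optimum is at most $q+3$.

In both cases the distortion is $\Omega(q)$. ∎
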